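# Tube curvature and the worst-case recovery time of robust predictive control barrier functions for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive control barrier functions (PCBFs) return a disturbed system to a safe set by minimising slack variables along a tube. Their convergence proofs use a constraint tightening that grows by a small increment $\delta$ per prediction step. We determine how long the recovery can take for linear systems with convex constraints, a convex tube and a strictly contractive convex terminal barrier function. For the two-step algorithm and a full-dimensional tube in dimension at least two, the worst-case time is of order $\omega(\delta)/\delta$, where $\omega(\delta)$ is the largest diameter of a cap of depth $\delta$ of the tube cross-section. This gives $\delta^{-1/2}$ for ellipsoids, which is optimal, and $\delta^{-1}$ for polytopes. The lower bounds use systems whose tube is the minimal robust invariant set. For strictly convex tubes, the two-step algorithm needs no such tightening. The multiobjective algorithm has a worst-case time of order $1/\delta$ regardless of the shape. A modified decrease constraint, which needs one additional convex program between samples, achieves $O(\log(1/\delta))$.

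## 1 Introduction

A safety filter that starts outside its safe set should bring the system back. Predictive control barrier functions [2] do so by minimising the predicted constraint violation before optimising a primary objective. Didier and Zeilinger [1] made this two-step method robust by means of a tube with a freely chosen centre. They also merged the two steps into one multiobjective problem, in which the slack cost is bounded using a warmstart.

Both methods converge asymptotically. An operator, however, also needs to know when constraint violations will have ceased. A receding horizon controller can postpone a predicted violation repeatedly, and the existing proofs exclude endless postponement by tightening the constraints by a further $\delta$ at every prediction step. Since this shrinks the safe set, $\delta$ is chosen small. We ask how the recovery time depends on $\delta$, and whether the tube and the warmstart affect this dependence.

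*Contributions.* We consider linear systems with convex constraints, a convex tube and a strictly contractive convex terminal barrier function (Assumptions 1 and 2). The horizon is fixed.

First, we show that the two-step algorithm recovers in $O(\log(1/\delta)+\omega(\delta)/\delta)$ steps, where $\omega$ is the cap width of the tube (Theorem 1). For every full-dimensional tube in dimension at least two, we construct systems that attain this order and have the tube as their minimal invariant set (Theorem 2). It follows that the tightening can be omitted for strictly convex tubes and in the nominal case, but in general not for tubes with a flat face (Corollary 1).

Second, we show that the multiobjective algorithm gains nothing from curvature in the worst case. Its worst-case recovery time is asymptotically $h(x_0)/((1-c_\alpha)\delta)$, where $h$ is the PCBF and $c_\alpha$ the relaxation parameter. The state can spend almost all of this time inside the safe set and then violate the constraints (Theorem 3).

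Finally, we give a decrease constraint with logarithmic recovery time for every convex tube. It requires a second convex program, which does not depend on the new measurement (Theorem 4).

*Related work.* The convergence results in [1,2], and their approximate and distributed extensions [4,5], assume a strictly increasing tightening. It is remarked in [5] that a smaller tightening costs convergence speed, without a bound. For the modified problem of Huang et al. [3], the guarantees are stability of the safe set and convergence to the maximal control invariant set, which is in general larger. We obtain convergence to the safe set itself, with rates. Recovery deadlines for explicit barrier functions in continuous time are studied in, e.g., [6,7]. We are not aware of earlier sharp recovery time bounds for the PCBFs of [1,2].

The free tube centre is due to Mayne et al. [8]. In robust economic model predictive control, it is known that the resulting centres need not form a nominal trajectory. Constraints or costs on the initial tube are used there together with dissipativity [9,10,11], and the penalty in Section 5 belongs to this family. We assume no dissipativity or detectability. Convex combinations of candidate solutions are standard in tracking formulations [12]. Here, one of the two candidates consists of the future closed-loop inputs. Lemma 2 is a version for caps of Figiel's inequality for the modulus of convexity [13].

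*Notation.* The norm $\|\cdot\|$ is Euclidean, $[x]_j$ is the $j$-th entry of $x$, and $a_+=\max(a,0)$ entrywise. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. For a vector $\xi\ge0$ and scalars $a_i,\delta\ge0$, we use
$$\|(\xi-\delta\mathbf 1)_+\|\le(\|\xi\|-\delta)_+,\qquad \sum_i(a_i-\delta)_+\le\Big(\sum_i a_i-\delta\Big)_+ .\tag{1}$$
The first inequality holds since $(\xi-\delta\mathbf 1)_+\le(1-\delta/\|\xi\|)_+\,\xi$ for $\xi\ne0$.

## 2 Preliminaries and Problem Statement

We consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k\in\mathcal U,\quad w_k\in\mathcal W,$$
with $x_k\in\mathbb R^n$ and compact $\mathcal W$. The state constraints are $\mathcal X=\{x\mid c_x(x)\le0\}$, where $c_x:\mathbb R^n\to\mathbb R^{n_x}$. The tube is given by a robust positively invariant (RPI) set $\mathcal E$ and an error feedback $\kappa$.

**Assumption 1.** The entries of $c_x$ are convex, and $\{x\mid c_x(x)\le\xi\}$ is compact for all $\xi\ge0$. The sets $\mathcal E$ and $\mathcal V:=\mathcal U\ominus\kappa(\mathcal E)$ are compact and convex and contain the origin. For all $e\in\mathcal E$ and $w\in\mathcal W$, we have $Ae+B\kappa(e)+w\in\mathcal E$.

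This includes the nominal case $\mathcal E=\mathcal W=\{0\}$. For the safe set $\mathcal S\subseteq\mathcal X$ defined below, the *recovery time* of a closed-loop trajectory is
$$T:=\inf\{k\ge0\mid x_j\in\mathcal S\text{ for all }j\ge k\}.$$
We seek bounds on $T$ that hold for all disturbances and all primary objectives $J(\mathbf z,\mathbf v,p_k)$. Here $J$ is continuous in the predicted states $\mathbf z$ and inputs $\mathbf v$, and $p_k$ is an arbitrary parameter.

## 3 Preliminaries on Robust Predictive Control Barrier Functions

We recall the construction of [1] with horizon $N\ge3$ and tightening $\Delta_i=i\delta$. Let $[\bar c(z)]_j:=\max_{e\in\mathcal E}[c_x(z+e)]_j$, which is convex in $z$. The robust PCBF is
$$
\begin{aligned}
h(x):=\min_{\mathbf z,\mathbf v,\boldsymbol\xi}\quad&\tilde h(\boldsymbol\xi):=\alpha_f\xi_N+\sum_{i=0}^{N-1}\|\xi_i\|\\
\text{s.t.}\quad&x-z_0\in\mathcal E,\quad h_f(z_N)\le\xi_N,\quad\boldsymbol\xi\ge0,\\
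&z_{i+1}=Az_i+Bv_i,\quad v_i\in\mathcal V,\\
&\bar c(z_i)+i\delta\mathbf 1\le\xi_i,\qquad i=0,\dots,N-1 .
\end{aligned}\tag{2}
$$
For a given $\gamma_f>0$, its safe set and domain are $\mathcal S=\{h=0\}$ and $\mathcal D=\{h\le\alpha_f\gamma_f\}$.

A *plan* is a nominal trajectory $(\mathbf z,\mathbf v)$ with inputs in $\mathcal V$. Its *cost* is the value of $\tilde h$ at the smallest feasible slacks, namely
$$\alpha_fh_f(z_N)_++\sum_{i=0}^{N-1}\ell_i(z_i),\qquad \ell_i(z):=\|(\bar c(z)+i\delta\mathbf 1)_+\|.$$
Let $g(z)$ be the least cost of a plan with $z_0=z$. Then $h(x)=\min_{e\in\mathcal E}g(x-e)$.

**Assumption 2.** The function $h_f:\mathbb R^n\to\mathbb R$ is convex and $\alpha_f\ge1$. There are $\epsilon\ge\bar\delta>0$ with $h_f(0)\le-\epsilon$ and $\bar c(0)+N\bar\delta\mathbf 1\le-\epsilon\mathbf 1$. On $\mathcal D_f=\{h_f\le\gamma_f\}$, there is a control law $\pi_f$ with values in $\mathcal V$ such that, for all $\delta\in[0,\bar\delta]$,
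$$\ell_{N-1}(z)+\alpha_f\big(h_f(Az+B\pi_f(z))+\epsilon\big)_+\le\alpha_f\big(h_f(z)-\epsilon\big)_+ .\tag{3}$$

This is stronger than the terminal assumption in [1], because the terminal set must be mapped into its interior. The usual quadratic design satisfies it if its inequalities are strict. To see this, let $h_f(z)=z^\top Pz-1$ with $P\succ0$, and let $\pi_f$ reduce $z^\top Pz$ on $\mathcal D_f$ by a factor $\lambda_f<1$. Suppose that $\bar c<0$ on $\{h_f\le0\}$. Choose $\bar\delta\le\epsilon\le(1-\lambda_f)/3$ so small that $\bar c+N\bar\delta\mathbf 1\le-\epsilon\mathbf 1$ on $\{h_f\le2\epsilon\}$. The second term in (3) is then at most $\alpha_f(h_f(z)-2\epsilon)_+$. Hence (3) holds once $\alpha_f\epsilon$ bounds $\ell_{N-1}$ on $\mathcal D_f$.

Under both assumptions, $g$ and $h$ are finite and convex and have compact sublevel sets. We refer to $(A,B,\mathcal V,\bar c,h_f,\alpha_f,\gamma_f,\epsilon,\bar\delta,N)$ as the *nominal data*.

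Each algorithm below selects a feasible point $(z_{i|k},v_{i|k},\xi_{i|k})$ of (2) at $x_k$ and applies $u_k=v_{0|k}+\kappa(x_k-z_{0|k})$. We write
$$H_k:=\tilde h(\boldsymbol\xi_k),\qquad d_k:=z_{0|k}-z_{1|k-1},$$
and call $d_k$ the *jump* of the tube centre.

The *warmstart* $(\tilde{\mathbf z},\tilde{\mathbf v},\tilde{\boldsymbol\xi}_{k+1})$ starts at $z_{1|k}$ and uses the inputs $v_{1|k},\dots,v_{N-1|k},\pi_f(z_{N|k})$. Its slacks are $\tilde\xi_{i|k+1}=(\xi_{i+1|k}-\delta\mathbf 1)_+$ for $i\le N-2$, and the smallest feasible ones for $i=N-1,N$. The two algorithms of [1] are as follows.

**Algorithm 1 (Robust PCBF).** At every time step, solve (2). Then minimise $J$ subject to the constraints of (2), with the slacks fixed at the values found.

**Algorithm 2 (Robust multiobjective PCBF).** Fix $c_\alpha\in[0,1)$. At every time step, minimise $J$ subject to the constraints of (2) and $\tilde h(\boldsymbol\xi)\le b_k$, where
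$$b_0=h(x_0),\qquad b_{k+1}=c_\alpha H_k+(1-c_\alpha)\tilde h(\tilde{\boldsymbol\xi}_{k+1}).$$

The next lemma is a quantitative form of the shift argument in [1,2].

**Lemma 1.** *Let Assumptions 1 and 2 hold, $\delta\in[0,\bar\delta]$ and $H_k\le\alpha_f\gamma_f$. The warmstart is feasible for (2) at $x_{k+1}$, and*
$$
\begin{aligned}
h(x_{k+1})\le g(z_{1|k})\le\tilde h(\tilde{\boldsymbol\xi}_{k+1})
&\le\sum_{i=0}^{N-1}\|\tilde\xi_{i|k+1}\|+\alpha_f(h_f(\tilde z_N)+\epsilon)_+\\
&\le\big(H_k-\ell_0(z_{0|k})-\delta\big)_+ .
\end{aligned}\tag{4}
$$

*Proof.* Invariance gives $x_{k+1}-z_{1|k}\in\mathcal E$, and $H_k\le\alpha_f\gamma_f$ gives $z_{N|k}\in\mathcal D_f$. This proves feasibility and the first three inequalities. By (1), $\|\tilde\xi_{i|k+1}\|\le(\|\xi_{i+1|k}\|-\delta)_+$ for $i\le N-2$. By (3) and $\alpha_f\epsilon\ge\delta$, the two remaining terms sum to at most $(\alpha_f\xi_{N|k}-\delta)_+$. Adding these bounds with (1) and using $\|\xi_{0|k}\|\ge\ell_0(z_{0|k})$ completes the proof. ∎

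## 4 Recovery Time of the Robust Predictive Control Barrier Function

Lemma 1 gives a recovery time of order at most $1/\delta$. In this section, we show that the exact worst-case order for Algorithm 1 depends on the following quantity.

**Definition 1 (Cap width).** Let $\sigma(q):=\max_{e\in\mathcal E}q^\top e$. A cap of depth $t\ge0$ is a set $\{e\in\mathcal E\mid q^\top e\ge\sigma(q)-t\}$ with $\|q\|=1$. The cap width $\omega(t)$ is the largest diameter of such a cap. The set $\mathcal E$ is *strictly convex* if $\omega(0)=0$.

By compactness, the largest diameter is attained and $\omega(t)$ decreases to $\omega(0)$ as $t\downarrow0$.

Suppose that $n\ge2$, and let $r$ be the radius of the largest ball in $\mathcal E$ centred at the origin. This ball touches a supporting hyperplane of $\mathcal E$, so
$$\omega(t)\ge2\sqrt{2rt-t^2}\ge2\sqrt{rt}\qquad\text{for }t\le r.\tag{5}$$
We also need an upper bound on the growth of $\omega$.

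**Lemma 2.** *For compact convex $\mathcal E$ and $t\ge\tau>0$, we have $\omega(t)\le4\sqrt{t/\tau}\,\omega(\tau)+4t$.*

*Proof.* The function $\rho(e):=\min_{\|q\|=1}(\sigma(q)-q^\top e)$ is concave. For $e\in\mathcal E$, the ball of radius $\rho(e)$ around $e$ lies in $\mathcal E$.

Let $m=\lceil\sqrt{t/\tau}\rceil$. Take a segment of length $\omega(t)$ in a cap of depth $t$, and divide it evenly by points $e_0,\dots,e_{4m}$. Then $0\le\rho(e_i)\le t$, and the increments $s_i=\rho(e_{i+1})-\rho(e_i)$ are nonincreasing. Hence $s_{m-1}\le t/m$ and $s_{3m}\ge-t/m$. By telescoping, some $i\in\{m,\dots,3m\}$ satisfies $s_{i-1}-s_i\le t/m^2\le\tau$.

Let $q$ attain the minimum defining $\rho(e_i)$, and set $e^\pm=e_{i\pm1}+\rho(e_{i\pm1})q\in\mathcal E$. The two nonnegative numbers $\sigma(q)-q^\top e^\pm$ sum to $s_{i-1}-s_i$. Both points therefore lie in one cap of depth $\tau$, and
$$\omega(\tau)\ge\|e^+-e^-\|\ge\frac{\omega(t)}{2m}-\frac{2t}{m}.$$
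The claim follows from $m\le2\sqrt{t/\tau}$. ∎

### 4.1 Upper bound

Define $\Phi(\tau):=\log(2+1/\tau)+\omega(\tau)/\tau$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on the nominal data, with the following property. For all $\delta\in[0,\bar\delta]$, $x_0\in\mathcal D$ and $\tau>0$, every closed-loop trajectory under Algorithm 1 satisfies*
$$h(x_k)\le C(\tau+\omega(\tau))\qquad\text{for all }k\ge C\,\Phi(\tau).\tag{6}$$
*If $\delta>0$, then $T\le C\,\Phi(\delta)$.*

*Proof.* We first show that a large slack cost forces a decrease or a jump within the next $N+1$ steps. We then show that a jump forces a decrease, by an amount that depends on $\omega$. Finally, we count the steps.

Choose $R\ge\epsilon$ such that every plan with $\ell_0(z_0)\le\alpha_f\gamma_f$ stays in the ball of radius $R$ around the origin. On this ball, let $L$ be a Lipschitz constant of $\ell_0$, and let $M>0$ be an upper bound on $h_f$. Set
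$$\Gamma=\sum_{i=0}^{N-1}\|A^i\|,\qquad C_1=\max\{2+M/\epsilon+\sqrt{n_x}N^2,\ NL\Gamma\}.$$
These constants depend only on the nominal data.

*1) Comparison with the future closed loop.* This part uses only that the selected points are feasible for (2), with $H_j\le\alpha_f\gamma_f$. We claim that
$$
\begin{aligned}
H_k\le{}&\Big(1+\frac M\epsilon\Big)\big(H_k-g(z_{1|k})\big)+\sqrt{n_x}N^2\delta\\
&+\sum_{j=k+1}^{k+N}\big(\ell_0(z_{0|j})+L\Gamma\|d_j\|\big).
\end{aligned}\tag{7}
$$

Let $(\hat{\mathbf z},\hat{\mathbf v})$ be the plan that starts at $z_{1|k}$ and uses the inputs $\hat v_i=v_{0|k+1+i}$. It is not known at time $k$ and serves only in the analysis. Since $\ell_0(z_{1|k})\le H_k$, it stays in the ball of radius $R$, which also contains all centres $z_{0|j}$.

The differences $y_i=z_{0|k+1+i}-\hat z_i$ satisfy $y_0=d_{k+1}$ and $y_{i+1}=Ay_i+d_{k+2+i}$. Together with $\ell_i\le\ell_0+\sqrt{n_x}\,i\delta$, this gives
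$$\sum_{i=0}^{N-1}\ell_i(\hat z_i)\le\sqrt{n_x}N^2\delta+\sum_{j=k+1}^{k+N}\big(\ell_0(z_{0|j})+L\Gamma\|d_j\|\big).$$

Now combine the warmstart and this plan with weights $1-\theta$ and $\theta:=\epsilon/(\epsilon+M)$. The result is a plan starting at $z_{1|k}$. Since $\theta M=(1-\theta)\epsilon$, its terminal state satisfies
$$h_f\big((1-\theta)\tilde z_N+\theta\hat z_N\big)\le(1-\theta)\big(h_f(\tilde z_N)+\epsilon\big).$$
Convexity of the $\ell_i$ and the last inequality in (4) yield
$$g(z_{1|k})\le(1-\theta)H_k+\theta\sum_{i=0}^{N-1}\ell_i(\hat z_i).$$
Rearranging proves (7).

*2) Size of the jumps.* Under Algorithm 1, we have $H_j=h(x_j)=g(z_{0|j})$, and $H_j$ is nonincreasing by (4). We claim that, for $j\ge1$,
$$H_j>0\quad\Longrightarrow\quad\|d_j\|\le\omega\big(R(H_{j-1}-H_j)/\epsilon\big).\tag{8}$$

The point $z=z_{0|j}$ minimises the finite convex function $g$ over $x_j-\mathcal E$. By the optimality condition for convex programs [14, Theorem 27.4], $g$ has a subgradient $q$ at $z$ such that $e=x_j-z$ maximises $q^\top e$ over $\mathcal E$.

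To bound $\|q\|$ from below, multiply an optimal plan from $z$ by $\lambda\in(0,1)$. Convexity, the margins at the origin in Assumption 2, and (1) give
$$g(\lambda z)\le\big(\lambda g(z)-(1-\lambda)\epsilon\big)_+ .$$
As $g(z)>0$, the right-hand side is at most $g(z)-(1-\lambda)\epsilon$ for $\lambda$ near one. The subgradient inequality then gives $q^\top z\ge\epsilon$, so $\|q\|\ge\epsilon/R$.

The point $\tilde e=x_j-z_{1|j-1}$ also lies in $\mathcal E$, and
$$q^\top(e-\tilde e)=q^\top(z_{1|j-1}-z)\le g(z_{1|j-1})-g(z)\le H_{j-1}-H_j .$$
Thus $e$ and $\tilde e$ lie in one cap of depth $R(H_{j-1}-H_j)/\epsilon$. Since $\tilde e-e=d_j$, this proves (8).

*3) Number of steps.* Let $D_k=H_k-H_{k+N+1}$ and $t_k=RD_k/\epsilon\ge D_k$. Suppose first that $H_{k+N+1}>0$. By (4), each of the three quantities
$$H_k-g(z_{1|k}),\qquad\delta,\qquad\sum_{j=k+1}^{k+N}\ell_0(z_{0|j})$$
is at most $D_k$. Inserting this and (8) into (7) gives
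$$H_k\le C_1\big(t_k+\omega(t_k)\big).\tag{9}$$
If $H_{k+N+1}=0$, then $D_k=H_k$ and (9) holds as well.

As long as $H_k>C_1(\tau+\omega(\tau))$, inequality (9) forces $t_k>\tau$. Lemma 2 then gives $H_k\le5C_1t_k+4C_1\omega(\tau)\sqrt{t_k/\tau}$. One of the two terms is at least $H_k/2$, so
$$D_k\ge\frac{\epsilon H_k}{10RC_1}\qquad\text{or}\qquad D_k\ge\frac{\epsilon\tau H_k^2}{64RC_1^2\,\omega(\tau)^2}.$$
The second case arises only if $\omega(\tau)>0$.

Divide time into blocks of $N+1$ steps, and count the blocks that end with $H>C_1(\tau+\omega(\tau))$.

- A block of the first kind reduces $H$ by a fixed factor. Since $\tau<H\le\alpha_f\gamma_f$, there are $O(\log(2+1/\tau))$ such blocks.
- A block of the second kind increases $1/H$ by at least $D_k/H_k^2$. Since $1/H<1/(C_1\omega(\tau))$, there are at most $64RC_1\omega(\tau)/(\epsilon\tau)$ such blocks.

This proves (6). If $\delta>0$, take $\tau=\delta$. By (4), $H$ reaches zero after at most $\lceil C_1(\delta+\omega(\delta))/\delta\rceil$ further steps and remains there. ∎

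### 4.2 Lower bound

Let $n\ge2$, and let $\mathcal E$ be any compact convex set with the origin in its interior. Fix orthonormal coordinates, and abbreviate the state $(a,b,0,\dots,0)$ by $(a,b)$. The *test system* has two inputs and is given by
$$x_{k+1}=\big([x_k]_2+[u_k]_1,\ [u_k]_2\big)+w_k,\qquad\mathcal W=\mathcal E,\qquad\kappa(e)=(-[e]_2,0).$$
In closed loop, $x_{k+1}=z_{1|k}+w_k$, so $\mathcal E$ is the minimal RPI set.

Let $\mathcal V=[-1,1]\times[-4,4]$ and $\mathcal U=\mathcal V\oplus\kappa(\mathcal E)$. Choose $c_x$ affine, with offsets such that the entries of $\bar c$ are
$$[z]_1-1,\qquad-[z]_1-1,\qquad\pm[z]_j-4\quad(j\ge2).$$
Assumptions 1 and 2 hold with $h_f(z)=16\|z\|^2-1$, $\pi_f=\kappa$, $\alpha_f=1$, $\gamma_f=3$, $\epsilon=1/2$ and $\bar\delta=1/(2N)$, because the left-hand side of (3) vanishes.

The objective is the safety filter cost $J=|[v_0]_2-5|$. It models an operator who keeps requesting a large second input, and minimising it means maximising $[v_0]_2$.

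Written in the chosen coordinates, the nominal data depend neither on $\mathcal E$ nor on that choice. Theorem 1 therefore applies to all test systems with the same constant $C$.

**Theorem 2.** *Let $n\ge2$, and let $\mathcal E$ be compact and convex with the origin in its interior. There are $c_0,\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, the test system in suitable coordinates has the following property. For every $\delta\in[0,\tau]$, there are $x_0\in\mathcal D$ and a disturbance sequence for which Algorithm 1 gives*
$$h(x_k)\ge c_0\,\omega(\tau)\qquad\text{for all }k\le c_0\,\omega(\tau)/\tau,$$
*whichever minimisers are selected. For each such $k$, changing only $w_k$ makes $x_{k+1}$ violate a state constraint by at least $c_0\,\omega(\tau)$. In particular, $\delta=\tau$ gives $T\ge c_0\,\omega(\delta)/\delta$.*

*Proof.* We construct disturbances under which the new tube centre moves the predicted violation from stage 0 back to stage 1, while reducing it only slightly.

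*1) One step of the algorithm.* Since $[v_i]_1\ge-1$, the first entries of $\xi_0$, $\xi_1$ and $\xi_2$ in (2) are at least
$$([z_0]_1-1)_+,\qquad([z_0]_2-2+\delta)_+,\qquad([v_0]_2-2+2\delta)_+,\tag{10}$$
respectively. For $|y|\le1$ and $\zeta,\nu\in[1,3]$, consider the *reference plan* with $z_0=(y,\zeta)$ and inputs $(-1,\nu),(-1,0),0,\dots,0$. Its later states are $(\zeta-1,\nu),(\nu-1,0),0,\dots,0$. Its cost equals the sum of the terms in (10).

Let $e^*$ maximise $[e]_1+[e]_2$ over $\mathcal E$, and suppose that
$$x_k=e^*+(1,\,2-\delta+\eta),\qquad0<\eta\le1.\tag{11}$$
For $z_0=x_k-e$ with $e\in\mathcal E$, the first two terms in (10) sum to at least $\eta+[e^*-e]_1+[e^*-e]_2\ge\eta$. The reference plan with $e=e^*$ and $\nu=2-2\delta$ costs $\eta$. Hence $h(x_k)=\eta$.

If $e^*$ is the unique maximiser, every feasible point with $\tilde h=\eta$ has $e=e^*$, and its only nonzero slack entry is $[\xi_1]_1=\eta$. This forces $[v_0]_1=-1$ and $[v_0]_2\le2-2\delta$. Minimising $J$ thus gives
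$$z_{1|k}=(1-\delta+\eta,\ 2-2\delta).\tag{12}$$
If $e^*$ is not unique, (12) is still a possible outcome of Algorithm 1.

*2) Construction of the disturbance.* Let $q=(1,1)/\sqrt2$ and $q^\perp=(-1,1)/\sqrt2$. Suppose that $\mathcal E$ contains a point
$$a=e^*+s(q^\perp-\beta q),\qquad s>0,\quad\beta\ge0.$$
Starting from $0<\eta_0\le\min(1,s/2)$, define $\eta_k$ by
$$\eta_k-\eta_{k+1}=2\delta+\beta(\eta_k+\eta_{k+1}).$$
Equivalently, $\eta_k-\eta_{k+1}=2(\delta+\beta\eta_k)/(1+\beta)$. While $\eta_k>0$, we therefore have
$$0\le\eta_k-\eta_{k+1}\le2\delta+s\beta.\tag{13}$$
While $\eta_{k+1}>0$, choose
$$w_k=e^*+\frac{\eta_k+\eta_{k+1}}{\sqrt2\,s}(a-e^*)=e^*+(\delta-\eta_k,\ \delta+\eta_{k+1}).$$
This point lies on the segment from $e^*$ to $a$, so it belongs to $\mathcal W$. If (12) holds with $\eta=\eta_k$, then $x_{k+1}=z_{1|k}+w_k$ has the form (11) with $\eta=\eta_{k+1}$. Starting from (11) with $\eta=\eta_0$, we obtain $h(x_k)=\eta_k$.

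*3) Choice of coordinates.* Let $c_0=1/(64\max\{1,\operatorname{diam}\mathcal E\})$. By (5), there is $\tau_0\in(0,\bar\delta]$ such that $\tau\le c_0\omega(\tau)$ for all $\tau\le\tau_0$.

Take two points at distance $\omega(\tau)$ in a cap of depth $\tau$. The convex function $\sigma$ is differentiable almost everywhere, and $q^\top e$ has a unique maximiser over $\mathcal E$ at each point of differentiability [14, Section 25]. After perturbing the normal of the cap, both points therefore lie in a cap of depth $2\tau$ whose unit normal $q$ has a unique maximiser $e^*$.

One of the two points, say $a$, is at distance at least $\omega(\tau)/2$ from $e^*$. Write $a-e^*=s(q^\perp-\beta q)$ with a unit vector $q^\perp$ orthogonal to $q$. Then
$$0\le s\beta\le2\tau,\qquad s\ge\omega(\tau)/2-2\tau\ge\omega(\tau)/4 .$$
Choose coordinates in which $q$ and $q^\perp$ are as in Part 2, and set $\eta_0=8c_0\omega(\tau)\le\min(1,s/2)$. By (13),
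$$\eta_k\ge\eta_0-4k\tau\ge4c_0\omega(\tau)\qquad\text{for }k\le c_0\omega(\tau)/\tau.$$

If $w_k$ is replaced by a maximiser of $[e]_1$ over $\mathcal E$, then (12) gives $[c_x(x_{k+1})]_1=\eta_k-\delta\ge3c_0\omega(\tau)$. ∎

By (5), the term $\omega(\delta)/\delta$ dominates $\Phi(\delta)$ for these tubes. Theorems 1 and 2 thus match up to a factor independent of $\delta$. They also show when the tightening can be omitted.

**Corollary 1.** *Let Assumptions 1 and 2 hold and $\delta=0$. If $\mathcal E$ is strictly convex, then $\mathcal S$ is robustly asymptotically stable within $\mathcal D$ under Algorithm 1. Moreover, $h(x_k)=O(1/k)$ if $\mathcal E$ is a full-dimensional ellipsoid, and $h(x_k)$ decays exponentially if $\mathcal E=\mathcal W=\{0\}$.*

*Conversely, let $\mathcal E$ be as in Theorem 2 and not strictly convex. Then a test system admits a trajectory, with a suitable selection of minimisers, on which $h(x_k)$ is constant and positive.*

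*Proof.* Stability holds because $h$ is continuous, has compact sublevel sets and does not increase. Convergence follows from (6) as $\tau\downarrow0$. For an ellipsoid, $\omega(\tau)=O(\sqrt\tau)$, and we take $\tau$ to be a large multiple of $k^{-2}$. For $\mathcal E=\{0\}$, we have $\omega\equiv0$ and take $\tau=e^{-k/(2C)}$ for large $k$.

If $\omega(0)>0$, some linear function $q^\top e$ has two distinct maximisers $e^*$ and $a$. Parts 1 and 2 of the preceding proof then apply with $\beta=\delta=0$ and give $\eta_k=\eta_0$ for all $k$. ∎

**Remark 1.** Individual systems can be faster than the worst case. Suppose that $\mathcal E$ is strictly convex, $\kappa(e)=Ke$, and all error trajectories starting in $\mathcal E$ lie in its interior after some fixed number $m$ of steps. The errors $e_j=x_j-z_{0|j}$ obey $e_j=(A+BK)e_{j-1}+w_{j-1}-d_j$. By the proof of (8), they lie on the boundary of $\mathcal E$ while $H_j>0$. By compactness, any $m$ consecutive such steps contain a jump of at least a fixed size, and hence a fixed decrease by (8). In this case, $T$ is bounded uniformly in $\delta\in[0,\bar\delta]$.

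## 5 Recovery Time of the Multiobjective Predictive Control Barrier Function

The improved plan in the proof of (7) is noncausal. Algorithm 1 benefits from it because it solves (2) to optimality, whereas Algorithm 2 only sees the decrease of the warmstart. The next result quantifies the difference.

**Theorem 3.** *Let Assumptions 1 and 2 hold, $\delta\in(0,\bar\delta]$ and $x_0\in\mathcal D$. Under Algorithm 2,*
$$T\le\frac{h(x_0)}{(1-c_\alpha)\delta}+1.$$
*Conversely, let $\mathcal E$ be as in Theorem 2, and use any coordinates in which $[e]_1+[e]_2$ has a unique maximiser over $\mathcal E$. Let $3\delta<\eta\le\min(1,r)$, with $r$ as in (5). For the test system, there are an initial state with $h(x_0)=\eta$, a disturbance sequence and a time*
$$k^*\ge\frac{h(x_0)-2\delta}{(1-c_\alpha)\delta}-1$$
*such that $x_1,\dots,x_{k^*}\in\mathcal S$ and $x_{k^*+2}\notin\mathcal X$, whichever minimisers are selected.*

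*Proof.* *1) Upper bound.* By (4), the warmstart satisfies the next decrease constraint and $H_k$ is nonincreasing. While $H_k>\delta$, it decreases by at least $(1-c_\alpha)\delta$ per step. Hence $H_k\le\delta$ for some $k\le h(x_0)/((1-c_\alpha)\delta)$. From then on, (4) gives $h(x_{k+1})=0$.

*2) Retention of the slack.* Let $x_0$ be given by (11), and apply zero disturbances. As $b_0=\eta$, Part 1 of the proof of Theorem 2 gives
$$x_1=(1-\delta+\eta,\ 2-2\delta),\qquad b_1=\eta-(1-c_\alpha)\delta.$$
We show by induction that, for $k\ge1$ and while $b_k>\delta$,
$$b_k=\eta-k(1-c_\alpha)\delta,\qquad x_k-(y,2-2\delta)\in\mathcal E\ \text{ for some }|y|\le1.\tag{14}$$
This holds for $k=1$ because $\eta\le r$.

Assume (14). The reference plan from $(y,2-2\delta)$ with $\nu=2-2\delta$ costs zero, so $x_k\in\mathcal S$. The one with $\nu=2-2\delta+b_k$ costs $b_k$. By (10), no feasible point has a larger value of $[v_0]_2$.

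Every minimiser of $J$ therefore has $[v_0]_2=2-2\delta+b_k$, and its only nonzero slack entry is $[\xi_2]_1=b_k$. The warmstart has slack cost $b_k-\delta$, so $b_{k+1}=b_k-(1-c_\alpha)\delta$. Moreover, $\xi_1=0$ implies
$$x_{k+1}=z_{1|k}=(y',\,2-2\delta+b_k),\qquad|y'|\le1.$$
Since $b_k\le r$, this proves (14) at time $k+1$.

*3) A late violation.* Let $k=k^*$ be the last time with $b_k>2\delta$. It satisfies the stated bound, and $k^*\ge1$ because $\eta>3\delta$. Let $w_k$ maximise $[e]_2$ over $\mathcal E$. Every admissible centre at time $k+1$ then has $[z_{0|k+1}]_2\ge2-2\delta+b_k$, so $[z_{1|k+1}]_1\ge1-2\delta+b_k$. If $w_{k+1}$ maximises $[e]_1$, we obtain $[c_x(x_{k+2})]_1\ge b_k-2\delta>0$. ∎

Theorem 3 is consistent with the convergence result in [1]. It shows, however, that reaching $\mathcal S$ does not end the recovery under Algorithm 2, even for $c_\alpha=0$.

Inequality (7) suggests two changes. The decrease constraint should use $g(z_{1|k-1})$ in place of the warmstart value, and it should charge for jumps.

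**Algorithm 3 (Multiobjective PCBF with a jump penalty).** Fix $c_\alpha\in[0,1)$ and $\mu>0$. At every time step, minimise $J$ subject to the constraints of (2) and one further constraint:

1. If $k=0$, require $\tilde h(\boldsymbol\xi)\le h(x_0)$.
2. If $k\ge1$ and $H_{k-1}\le\delta$, require $\boldsymbol\xi=0$.
3. Otherwise, require
$$\tilde h(\boldsymbol\xi)+\mu\|z_0-z_{1|k-1}\|\le c_\alpha H_{k-1}+(1-c_\alpha)\,g(z_{1|k-1}).\tag{15}$$

Evaluating $g(z_{1|k-1})$ takes a second convex program. Unlike the first step of Algorithm 1, it can be solved before $x_k$ is measured. Once case 2 is reached, the tube centre is free again.

**Theorem 4.** *Let Assumptions 1 and 2 hold, $\delta\in[0,\bar\delta]$ and $x_0\in\mathcal D$. With $C_1$ from the proof of Theorem 1, let*
$$\Lambda=(N+1)\,C_1\Big(\frac1{1-c_\alpha}+\frac1\mu\Big).$$
*Algorithm 3 is recursively feasible, and every closed-loop trajectory satisfies*
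$$\sum_{k=0}^\infty\|c_x(x_k)_+\|\le\frac{h(x_0)}{1-c_\alpha},\qquad h(x_k)\le2h(x_0)e^{-k/\Lambda}.$$
*If $\delta>0$, then $T\le2+\Lambda\log(1+2h(x_0)/\delta)$.*

*Proof.* *1) Feasibility and total violation.* By (4), the warmstart is feasible in case 2, and an optimal plan from $z_{1|k-1}$ is feasible in case 3. In both cases,
$$H_k-H_{k+1}\ge(1-c_\alpha)\big(H_k-g(z_{1|k})\big)\ge(1-c_\alpha)\,\ell_0(z_{0|k}).\tag{16}$$
In particular, $H_k\le\alpha_f\gamma_f$ for all $k$. Since $\|c_x(x_k)_+\|\le\ell_0(z_{0|k})$, summing (16) gives the first bound.

*2) Exponential decrease.* Let $D_k=H_k-H_{k+N+1}$, and suppose that $H_{k+N+1}>0$. Then $H_j>\delta$ for all $j\le k+N$, so (15) was imposed at times $k+1,\dots,k+N+1$. This gives $\mu\sum_{j=k+1}^{k+N}\|d_j\|\le D_k$. By (4) and (16), we also have
$$\delta\le H_k-g(z_{1|k})\le\frac{D_k}{1-c_\alpha},\qquad\sum_{j=k+1}^{k+N}\ell_0(z_{0|j})\le\frac{D_k}{1-c_\alpha}.$$
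Inserting these bounds into (7) gives $H_k\le\Lambda D_k/(N+1)$. This also holds if $H_{k+N+1}=0$. Hence
$$H_{k+N+1}\le e^{-(N+1)/\Lambda}H_k .$$
Since $H_k$ is nonincreasing and $(N+1)/\Lambda\le1/2$, we obtain $h(x_k)\le H_k\le2h(x_0)e^{-k/\Lambda}$. Finally, $H_k\le\delta$ implies $T\le k+1$. ∎

**Remark 2.** Exponentially increasing stage weights are a classical alternative for enforcing a geometric decrease [15]. They define a different barrier function. Algorithm 3 retains $h$, $\mathcal D$ and the bound on the total violation that Lemma 1 gives for Algorithm 2.

## 6 Examples

### 6.1 Common tube shapes

For an ellipsoid, $\omega(t)=\Theta(t^{1/2})$. For a polytope in dimension at least two, $\omega(0)>0$.

For the unit ball of the $p$-norm with $2\le p<\infty$, we have $\omega(t)=\Theta(t^{1/p})$. The lower bound comes from a cap around a coordinate axis. For the upper bound, the midpoint of two points $a,b$ in a cap of depth $t$ has $p$-norm at least $1-t$. Clarkson's inequality $\|(a+b)/2\|_p^p+\|(a-b)/2\|_p^p\le1$ [16] then gives $\|(a-b)/2\|_p^p\le pt$.

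The resulting worst-case recovery times, for $n\ge2$ and $\delta\downarrow0$, are as follows.

| Tube cross-section | Algorithm 1 | Algorithm 2 | Algorithm 3 |
|---|---|---|---|
| Ellipsoid | $\Theta(\delta^{-1/2})$ | $\Theta(\delta^{-1})$ | $O(\log(1/\delta))$ |
| $p$-norm ball, $2\le p<\infty$ | $\Theta(\delta^{-1+1/p})$ | $\Theta(\delta^{-1})$ | $O(\log(1/\delta))$ |
| Polytope | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-1})$ | $O(\log(1/\delta))$ |

By (5), no full-dimensional tube gives Algorithm 1 a better worst-case order than an ellipsoid. In general, the coordinates in Theorem 2 depend on $\delta$. For a Euclidean ball, all choices are equivalent, so one fixed system attains the order $\delta^{-1/2}$.

### 6.2 The test system with a disc

Let $\mathcal E$ be the unit disc and $\delta=10^{-3}$, and let $x_0$ be given by (11) with $\eta=1$. Following the initial reference plan without moving the tube centre gives $T\le2$ for all disturbances. The long recoveries above are therefore caused by replanning, and not by a limitation of the plant.

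If $w_0=0$, Algorithm 1 recovers in one step. Under Algorithm 2 with $c_\alpha=1/2$ and zero disturbances, the state also enters $\mathcal S$ in one step, but $b_k=1-k/2000$. After 1000 steps in $\mathcal S$, two admissible disturbances still cause a constraint violation of at least $0.498$. By Theorem 3, the worst-case recovery time from this state lies between 1996 and 2001 steps.

## 7 Conclusion

For linear systems with convex constraints and a strictly contractive convex terminal barrier function, the cap width of the tube determines the worst-case recovery time of the two-step robust PCBF. Strict convexity of the tube makes the increasing tightening unnecessary, and ellipsoids give the best order among full-dimensional tubes in dimension at least two. The warmstart constraint of the multiobjective formulation loses this benefit. An optimised warmstart value combined with a jump penalty gives logarithmic recovery time for every convex tube.

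The bounds are sharp in $\delta$ for Algorithms 1 and 2. We have not optimised their dependence on the horizon, which can be exponential for unstable $A$. The comparison argument relies on convexity, and we leave nonlinear dynamics open.
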